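\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\De}{\Delta_{n,\eps}}
\newcommand{\ws}{w^\star}
\newcommand{\ntwo}[1]{\|#1\|_2}
\newcommand{\ntk}[1]{\|#1\|_{2,k}}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\nfkk}[1]{\|#1\|_{F,k,k}}
\newcommand{\nfs}[1]{\|#1\|_{F,2k^2}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Outlier-Robust Sparse Estimation by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Diakonikolas, Ge, Gupta, Kane, and Soltanolkotabi proved that first-order methods solve robust sparse mean estimation and robust sparse PCA whenever the clean samples are stable. We give short, self-contained proofs of both theorems, with the same objectives, hypotheses, and error rates. For the mean, we regard the weighted covariance as a quadratic form in the weights. Expanding this form once and differentiating it once bounds the squared error of \emph{every} weight vector in terms of a directional derivative. That inequality shows both that all approximate stationary points are accurate and that projected subgradient descent succeeds in polynomial time. For PCA, expanding one squared norm replaces an entry-by-entry analysis.
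\end{abstract}

\section{Introduction}

A robust estimator must remain accurate when a constant fraction of its input is chosen by an adversary. Polynomial-time estimators of this kind in high dimensions go back to~\cite{DKK16,LRV16}; the book~\cite{DK23} surveys the area. We use the usual model of corruption.

\begin{definition}[Strong Contamination Model]
A multiset $S$ is an \emph{$\eps$-corrupted version} of a multiset $G^\star$ of $n$ points in $\R^d$ if it arises from $G^\star$ by changing at most $\eps n$ of the points arbitrarily.
\end{definition}

A natural strategy is to reweight $S$ until its covariance looks like that of clean data. This is a non-convex problem, but its stationary points still give good estimates of the mean~\cite{CDGS20,ZJS20}. Cheng et al.~\cite{CDG22} found an objective with the same property for \emph{sparse} means, whose subgradients require only sorting and matrix products, and a companion objective for sparse PCA. Our purpose is to prove their theorems more simply.

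\subsection{Our Results and Contributions}

The following are Theorems 1.2 and 1.3 of~\cite{CDG22}, with their unspecified constant $\eps_0$ taken to be $1/8$. The stability conditions are recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Robust Sparse Mean Estimation]\label{thm:mean}
Let $0<\eps\le 1/8$ and $\delta\ge\eps$. Suppose that $G^\star$ is $(k,\eps,\delta)$-stable for a $k$-sparse mean $\mu$, and that $S$ is an $\eps$-corrupted version of $G^\star$. From $S,k,\eps,\delta$ one can compute in polynomial time a $k$-sparse vector $\widehat\mu$ with $\ntwo{\widehat\mu-\mu}\le 15\delta$.
\end{theorem}

The algorithm is projected subgradient descent on the non-convex objective of~\cite{CDG22}. We also prove their structural result, that \emph{every} approximate stationary point of this objective has error $O(\delta)$, with the same tolerance (Theorem~\ref{thm:mean-struc}).

\begin{theorem}[Robust Sparse PCA]\label{thm:pca}
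Let $0<\eps\le1/8$ and $0<\rho\le1$, and let $v$ be a $k$-sparse unit vector. Suppose that $G^\star$ is $(k,\eps,\delta)$-stable for the covariance $I+\rho vv^\top$, and that $S$ is an $\eps$-corrupted version of $G^\star$. From $S,k,\eps$ one can compute in polynomial time a unit vector $u$ with $\nf{uu^\top-vv^\top}=O(\sqrt{\delta/\rho})$.
\end{theorem}

Both algorithms take $O(k^2n^2/\eps)$ iterations under stability alone; the iteration bounds in~\cite[Appendix~C]{CDG22} are given for subgaussian data. Running time counts operations on real numbers, including square roots and, for PCA, one top-eigenvector computation.

The two theorems are deterministic, and we do not revisit the separate question of when random samples are stable. The proof of stability in~\cite[Lemma~3.3]{CDG22} needs the Hanson--Wright inequality, which holds for Gaussians but not for all subgaussian distributions~\cite{Pen24,IP26}.

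\paragraph{Prior Work.}
The first efficient algorithms for these tasks used semidefinite programming~\cite{BDLS17}. Sparse Frobenius norms come from the filtering algorithm of~\cite{DKK19}. Filtering can be analyzed under stability through a certificate lemma, a lemma that constructs outlier scores, and an analysis of the removal process (see~\cite{DK23,Pen24}). That route says nothing about stationary points.

The arguments closest to ours concern other objectives. Zhu, Jiao, and Steinhardt~\cite{ZJS20} pair the gradient with the direction toward the clean weights, as we do in~\eqref{eq:slope}. They deduce a bound on the objective, and convert it to a bound on the error through a modulus of continuity in total variation. Their sparse variant solves a semidefinite program for each gradient. The idea of replacing convergence to stationarity by a regret bound is due to them and to Hopkins, Li, and Zhang~\cite{HLZ20}. For dense means, Oliveira, Rico, and Thompson~\cite{ORT26} control averaged iterates by introducing an unobserved convex loss, proving that it has inexact quadratic growth, and showing that the observed loss is an inexact star-convex oracle for it. Our Lemma~\ref{lem:key} is a sparse counterpart of the combination of those two properties, proved directly and with no auxiliary loss.

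The pairwise formula~\eqref{eq:pair} is classical, and Lemmas~\ref{lem:thr} and~\ref{lem:ogd} are standard~\cite{NT09,Zin03}. We include their proofs. Our contribution is the short derivation of the theorems from these elementary facts.

\subsection{Overview of Our Approach}

Any feasible weight vector $w$ dominates $\alpha q$, where $q$ is a weight vector on clean samples and $\alpha\approx1-\eps$. The covariance is a quadratic form in the weights, and it is positive semidefinite at nonnegative weights. Expanding it at $w-\alpha q$ shows that an error $a$ in the mean forces the objective up to about $a^2/\eps$. Differentiating the same form shows that, as $w$ moves toward the clean weights $\ws$, the objective falls at a rate equal to its value, up to a loss of about $a^2$. Hence, for every subgradient $g$ at $w$,
\[
\text{error}(w)^2\ \le\ O(\delta^2)+4\eps\, g^\top(w-\ws).
\]
The last term is small at a stationary point by definition, and small on average along gradient descent by a telescoping sum. The left side is convex in $w$, so the average iterate is accurate.

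This removes three parts of the proof in~\cite{CDG22}.
\begin{itemize}
\item The analysis of the inlier and outlier parts of $w$ (their Lemma~3.7) and the descent argument along a segment become the three displays \eqref{eq:square}--\eqref{eq:slope}. The mean and covariance of the outliers never appear.
\item The algorithm need not find a stationary point. So we need no Moreau envelope, no imported convergence theorem for weakly convex functions, no smoothness estimate, and no passage through normal cones to a nearby stationary point (their Appendix~C).
\item For PCA, we bound the distance to $\rho vv^\top$ \emph{before} discarding small entries. The thresholding lemma used for the mean then applies again. This avoids the study of the discarded entries (their Lemma~B.1), the eigengap estimate, and the Davis--Kahan theorem.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes definitions. Sections~\ref{sec:mean} and~\ref{sec:pca} prove the structural results for the mean and for PCA. Appendix~\ref{apx:alg} adds the running times, completing Theorems~\ref{thm:mean} and~\ref{thm:pca}.

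\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
We write $A\bullet B=\sum_{j,l}A_{jl}B_{jl}$, and $\preceq$ for the semidefinite order. For a vector or matrix $x$, we obtain $x_Q$ by zeroing the entries outside $Q$. The Euclidean norm of the $k$ entries of a vector $x$ that are largest in magnitude is $\ntk{x}$. Equivalently, it is the maximum of $z^\top x$ over $k$-sparse unit vectors $z$. Likewise, $\nfs{A}$ is the maximum of $\nf{A_Q}$ over $|Q|\le 2k^2$.

The norm $\nfkk{A}$ is the maximum of $\nf{A_Q}$ over sets $Q$ that meet at most $k$ rows, each in at most $k$ entries. By Cauchy--Schwarz, $\nfkk{A}=\max_{Y\in\YY}Y\bullet A$, where $\YY$ consists of the matrices with $\nf{Y}=1$ supported on such a set. For every $k$-sparse unit vector $z$ and every vector $x$,
\begin{equation}\label{eq:norm}
|z^\top Az|\le\nfkk{A}\qquad\text{and}\qquad \nfkk{xx^\top}=\ntk{x}^2 ,
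\end{equation}
because $\pm zz^\top\in\YY$, and because row $j$ of $xx^\top$ has $(2,k)$-norm $|x_j|\,\ntk{x}$.

\paragraph{Sample Reweighting Framework.}
Let $S=(X_i)_{i=1}^n$. For a probability vector $w\in\R^n$, put
\[
\mu_w=\sum_i w_iX_i,\qquad M_w=\sum_iw_iX_iX_i^\top,\qquad \Sigma_w=M_w-\mu_w\mu_w^\top .
\]
The feasible set $\De$ consists of the probability vectors with all entries at most $\frac1{(1-\eps)n}$. If $w^0$ is the uniform vector, then every $w\in\De$ satisfies
\begin{equation}\label{eq:radius}
\ntwo{w-w^0}^2=\ntwo{w}^2-\tfrac1n\le\tfrac{1}{(1-\eps)n}-\tfrac1n\le\tfrac{2\eps}{n}.
\end{equation}
In particular, $\De$ has diameter at most $3\sqrt{\eps/n}$.

Let $G$ be the set of indices of unchanged samples, so $|G|\ge(1-\eps)n$. Call a weight vector \emph{clean} if it lies in $\Delta_{n,2\eps}$ and is supported on $G$. The uniform vector $\ws$ on $G$ is clean and belongs to $\De$. Set
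\[
\alpha=\frac{1-2\eps}{1-\eps},\qquad\text{so that}\qquad 1-\alpha\le2\eps\quad\text{and}\quad\frac{\alpha}{1-\alpha}=\frac1\eps-2 .
\]
Every $w\in\De$ gives $G$ mass at least $1-\frac{\eps}{1-\eps}=\alpha$. Therefore
\begin{equation}\label{eq:dom}
q=w_G/\|w_G\|_1\ \text{ is clean, and }\ w-\alpha q\ \text{ has nonnegative entries.}
\end{equation}

\paragraph{Deterministic Stability Conditions.}
The hypotheses are those of~\cite{CDG22}.

\begin{definition}[Stability]\label{def:stable}
Compute weighted moments on $G^\star$. The set $G^\star$ is \emph{$(k,\eps,\delta)$-stable for the mean $\mu$} if every $p\in\Delta_{n,2\eps}$ satisfies
\[
\ntk{\mu_p-\mu}\le\delta\qquad\text{and}\qquad\nfkk{\Sigma_p-I}\le\delta^2/\eps .
\]
It is \emph{$(k,\eps,\delta)$-stable for the covariance $I+\rho vv^\top$} if every $p\in\Delta_{n,2\eps}$ satisfies
\[
\nfs{M_p-I-\rho vv^\top}\le\delta .
\]
\end{definition}

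Since $S$ and $G^\star$ agree on $G$, these bounds also hold on $S$ for every clean $p$.

\paragraph{First-Order Stationary Points.}
Each of our objectives has the form $f(w)=\max_YF(w,Y)$, where $F$ is a polynomial and $Y$ ranges over a compact set. A \emph{subgradient} at $w$ is a convex combination of gradients $\nabla_wF(w,Y)$ at maximizers $Y$. Two formulas for $F$ that agree on the hyperplane $\sum_iw_i=1$ give gradients differing by a multiple of the all-ones vector. This affects neither the next definition nor a projected gradient step.

\begin{definition}[Approximate Stationary Points]\label{def:stat}
A point $w\in\De$ is \emph{$\gamma$-stationary} if, for every $p\in\De$, some subgradient $g$ at $w$ satisfies $g^\top(w-p)\le\gamma\ntwo{w-p}$.
\end{definition}

Allowing $g$ to depend on $p$ only enlarges the class of points considered in~\cite{CDG22}.

\section{Robust Sparse Mean Estimation}\label{sec:mean}

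In this section we assume the hypotheses of Theorem~\ref{thm:mean} and write $\lambda=\delta^2/\eps$, so $\lambda\ge\eps$. The objective of~\cite{CDG22} is
\[
f(w)=\nfkk{\Sigma_w-I}=\max_{Y\in\YY}\ Y\bullet(\Sigma_w-I),\qquad w\in\De .
\]

\begin{algorithm}[h]
\caption{Robust sparse mean estimation, after~\cite{CDG22}.}\label{alg:mean}
\begin{algorithmic}[1]
\STATE Take $w$ to be an approximate stationary point of $f$, or the average iterate of Appendix~\ref{apx:alg}.
\STATE Output $\widehat\mu=(\mu_w)_Q$, where $Q$ indexes the $k$ entries of $\mu_w$ that are largest in magnitude.
\end{algorithmic}
\end{algorithm}

The structural result is Theorem~3.1 of~\cite{CDG22}, here with explicit constants.

\begin{theorem}\label{thm:mean-struc}
Let $c\ge0$ and $\gamma=c\,n^{1/2}\delta^2\eps^{-3/2}$. Every $\gamma$-stationary point $w$ of $f$ satisfies $\ntk{\mu_w-\mu}\le\sqrt{22+12c}\;\delta$.
\end{theorem}

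The second step of the algorithm is handled by the pruning argument of~\cite{NT09}.

\begin{lemma}\label{lem:thr}
Let $x$ be $s$-sparse, let $Q$ index the $s$ entries of $y$ that are largest in magnitude, and let $U=Q\cup\supp(x)$. Then $\ntwo{y_Q-x}\le2\ntwo{y_U-x}$.
\end{lemma}
\begin{proof}
The vector $y_Q$ is a nearest $s$-sparse vector to $y_U$, so $\ntwo{y_Q-y_U}\le\ntwo{x-y_U}$. Apply the triangle inequality.
\end{proof}

Take $x=\mu$ and $y=\mu_w$. Then $y_U-x=(\mu_w-\mu)_U$ and $|U|\le2k$, so
\begin{equation}\label{eq:round}
\ntwo{\widehat\mu-\mu}\le2\sqrt2\,\ntk{\mu_w-\mu}.
\end{equation}

Everything else follows from one inequality.

\begin{lemma}\label{lem:key}
For every $w\in\De$ and every subgradient $g$ of $f$ at $w$,
\[
\ntk{\mu_w-\mu}^2\ \le\ 22\,\delta^2+4\eps\,g^\top(w-\ws).
\]
\end{lemma}
\begin{proof}
Consider the symmetric bilinear map $C(p,p')=\sum_{i,j}p_ip'_j(X_i-X_j)(X_i-X_j)^\top$ on $\R^n$. For probability vectors it is the second moment of the difference of two independent samples, so
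\begin{equation}\label{eq:pair}
C(p,p')=\Sigma_p+\Sigma_{p'}+(\mu_p-\mu_{p'})(\mu_p-\mu_{p'})^\top .
\end{equation}

\emph{Expand.} Take $q$ from~\eqref{eq:dom}, and put $x=\mu_w-\mu_q$ and $a=\ntk{x}$. Since $w-\alpha q$ is nonnegative,
\begin{equation}\label{eq:square}
0\preceq\tfrac12C(w-\alpha q,\,w-\alpha q)=\Sigma_w-\alpha(\Sigma_w+\Sigma_q+xx^\top)+\alpha^2\Sigma_q .
\end{equation}
After division by $1-\alpha$, this reads $\Sigma_w\succeq\alpha\Sigma_q+(\frac1\eps-2)xx^\top$. Choose a $k$-sparse unit vector $z$ with $z^\top x=a$. By~\eqref{eq:norm}, stability at $q$, and $1-\alpha\le2\lambda$,
\begin{equation}\label{eq:value}
f(w)\ge z^\top\Sigma_wz-1\ge\alpha(1-\lambda)-1+(\tfrac1\eps-2)a^2\ge(\tfrac1\eps-2)a^2-3\lambda .
\end{equation}

\emph{Differentiate.} The claim is affine in $g$, so we may assume that $g$ comes from a single maximizer $Y\in\YY$. As $\Sigma_w=\frac12C(w,w)$, this gradient is given by $g^\top p=Y\bullet C(p,w)$. Put $y=\mu_w-\mu_{\ws}$. Stability at $q$ and $\ws$ gives $\ntk{y}\le a+2\delta$ and $\nfkk{\Sigma_{\ws}-I}\le\lambda$. By~\eqref{eq:pair} and~\eqref{eq:norm},
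\begin{equation}\label{eq:slope}
g^\top(w-\ws)=Y\bullet\big((\Sigma_w-I)-(\Sigma_{\ws}-I)-yy^\top\big)\ge f(w)-\lambda-(a+2\delta)^2 .
\end{equation}

Substitute~\eqref{eq:value} into~\eqref{eq:slope}, and use $(a+2\delta)^2\le2a^2+8\delta^2$ and $\eps\le1/8$:
\[
\eps\,g^\top(w-\ws)\ge(1-4\eps)a^2-(4+8\eps)\delta^2\ge\tfrac12a^2-5\delta^2 .
\]
The lemma follows because $\ntk{\mu_w-\mu}^2\le(a+\delta)^2\le2a^2+2\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean-struc}]
Definition~\ref{def:stat} with $p=\ws$ provides a subgradient $g$ such that $g^\top(w-\ws)\le3\gamma\sqrt{\eps/n}=3c\,\delta^2/\eps$. Apply Lemma~\ref{lem:key}.
\end{proof}

\section{Robust Sparse PCA}\label{sec:pca}

We now assume the hypotheses of Theorem~\ref{thm:pca}. As in~\cite[Theorem~4.1]{CDG22}, we also take $\delta\ge\eps$; Remark~\ref{rem:delta} shows that this costs only a constant factor. The objective is the convex function
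\[
f(w)=\nfs{M_w-I},\qquad w\in\De .
\]

\begin{algorithm}[h]
\caption{Robust sparse PCA, after~\cite{CDG22}.}\label{alg:pca}
\begin{algorithmic}[1]
\STATE Take $w$ to be an approximate stationary point of $f$, or the average iterate of Appendix~\ref{apx:alg}.
\STATE Set $A=M_w-I$, and let $Q$ index its $k^2$ entries that are largest in magnitude.
\STATE Output a unit eigenvector $u$ for the largest eigenvalue of $A_Q+A_Q^\top$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pca-struc}
If $w\in\De$ and $f(w)\le\rho+2\delta$, then Steps 2 and 3 give $\nf{uu^\top-vv^\top}\le17\sqrt{\delta/\rho}$. Every $\gamma$-stationary point with $\gamma\le\frac\delta3\sqrt{n/\eps}$ satisfies this bound on $f(w)$.
\end{theorem}
\begin{proof}
Stability gives $f(\ws)\le\rho+\delta$. By convexity, every subgradient $g$ at $w$ satisfies
\begin{equation}\label{eq:convex}
f(w)\le\rho+\delta+g^\top(w-\ws),
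\end{equation}
which proves the second claim.

For the first, we may assume $\delta\le\rho$, since the error never exceeds $\sqrt2$. With $q$ from~\eqref{eq:dom} we have $M_w\succeq\alpha M_q$. Stability at $q$ then gives
\[
v^\top Av\ge\alpha(1+\rho-\delta)-1\ge\rho-\delta-2(1-\alpha)\ge\rho-5\delta .
\]
The set $U=Q\cup\supp(vv^\top)$ has at most $2k^2$ elements, so $\nf{A_U}\le f(w)$. Expanding the square,
\[
\nf{A_U-\rho vv^\top}^2=\nf{A_U}^2-2\rho\,v^\top Av+\rho^2\le(\rho+2\delta)^2-2\rho(\rho-5\delta)+\rho^2\le18\rho\delta .
\]
Lemma~\ref{lem:thr} with $s=k^2$ yields $\nf{A_Q-\rho vv^\top}\le2\sqrt{18\rho\delta}$. Finally, $u$ maximizes $z^\top A_Qz$ over unit vectors $z$, so it minimizes $\nf{A_Q-\rho zz^\top}$. By the triangle inequality,
\[
\rho\,\nf{uu^\top-vv^\top}\le2\nf{A_Q-\rho vv^\top}\le17\sqrt{\rho\delta}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:delta}
Theorem~\ref{thm:pca} is trivial for $d=1$. For $d\ge2$, stability forces $\eps\le9\delta$, so we may replace $\delta$ by $9\delta$. To see this, fix $x\in G^\star$ and take a unit vector $z\perp x$ supported on the first two coordinates. Then $z^\top(xx^\top-I-\rho vv^\top)z\le-1$. Hence one of the four upper-left entries $\xi(x)$ of this matrix has mean absolute value at least $1/4$ over $G^\star$. The weights proportional to $1+\eps\sign\xi(x)$ lie in $\Delta_{n,2\eps}$. Stability at these weights and at the uniform weights gives $\eps/4\le(1+\eps)\delta+\delta$.
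\end{remark}

\begin{thebibliography}{CDGS20}

\bibitem[BDLS17]{BDLS17}
S.~Balakrishnan, S.~S. Du, J.~Li, and A.~Singh.
Computationally efficient robust sparse estimation in high dimensions.
In \emph{COLT}, 2017.

\bibitem[CDG+22]{CDG22}
Y.~Cheng, I.~Diakonikolas, R.~Ge, S.~Gupta, D.~M. Kane, and M.~Soltanolkotabi.
Outlier-robust sparse estimation via non-convex optimization.
In \emph{NeurIPS}, 2022. Numbering follows arXiv:2109.11515.

\bibitem[CDGS20]{CDGS20}
Y.~Cheng, I.~Diakonikolas, R.~Ge, and M.~Soltanolkotabi.
High-dimensional robust mean estimation via gradient descent.
In \emph{ICML}, 2020.

\bibitem[DK23]{DK23}
I.~Diakonikolas and D.~M. Kane.
\emph{Algorithmic High-Dimensional Robust Statistics}.
Cambridge University Press, 2023.

\bibitem[DKK+16]{DKK16}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart.
Robust estimators in high dimensions without the computational intractability.
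In \emph{FOCS}, 2016.

\bibitem[DKK+19]{DKK19}
I.~Diakonikolas, S.~Karmalkar, D.~M. Kane, E.~Price, and A.~Stewart.
Outlier-robust high-dimensional sparse estimation via iterative filtering.
In \emph{NeurIPS}, 2019.

\bibitem[HLZ20]{HLZ20}
S.~B. Hopkins, J.~Li, and F.~Zhang.
Robust and heavy-tailed mean estimation made simple, via regret minimization.
In \emph{NeurIPS}, 2020.

\bibitem[IP26]{IP26}
G.~Iakovidis and A.~Pensia.
Fast algorithms for sparse PCA and robust sparse estimation.
arXiv:2609.09701, 2026.

\bibitem[LRV16]{LRV16}
K.~A. Lai, A.~B. Rao, and S.~Vempala.
Agnostic estimation of mean and covariance.
In \emph{FOCS}, 2016.

\bibitem[NT09]{NT09}
D.~Needell and J.~A. Tropp.
CoSaMP: Iterative signal recovery from incomplete and inaccurate samples.
\emph{Applied and Computational Harmonic Analysis}, 26(3):301--321, 2009.

\bibitem[ORT26]{ORT26}
R.~I. Oliveira, Z.~F. Rico, and P.~Thompson.
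The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting.
arXiv:2611.14966, 2026.

\bibitem[Pen24]{Pen24}
A.~Pensia.
A sub-quadratic time algorithm for robust sparse mean estimation.
arXiv:2403.04726, 2024.

\bibitem[Zin03]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\bibitem[ZJS20]{ZJS20}
B.~Zhu, J.~Jiao, and J.~Steinhardt.
Robust estimation via generalized quasi-gradients.
arXiv:2005.14073, 2020.

\end{thebibliography}

\appendix

\section{Algorithmic Results: Projected Subgradient Descent}\label{apx:alg}

For both tasks, we first clip the samples to a box containing all the unchanged ones. The result is still an $\eps$-corrupted version of $G^\star$, and we use it in place of $S$ from then on. Starting from the uniform vector $w^0$, we compute
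\[
w^{t+1}=\mathcal P(w^t-\eta g^t),\qquad \overline w=\frac1T\sum_{t<T}w^t ,
\]
where $g^t$ is a subgradient of $f$ at $w^t$ and $\mathcal P$ is the Euclidean projection onto $\De$.

Each step takes polynomial time. A maximizer $Y$ is found by sorting entries. The projection subtracts a common scalar from all coordinates and clips them to $[0,\frac1{(1-\eps)n}]$, and this scalar is also found by sorting. If $\eps<1/n$, then no sample is corrupted and we simply take $\overline w=w^0=\ws$. We may therefore assume $1/\eps\le n$.

The analysis uses only the regret bound of~\cite{Zin03}, which holds for arbitrary vectors $g^t$.

\begin{lemma}\label{lem:ogd}
Let $\tau>0$ and suppose that $\|g^t\|_\infty\le L$ for all $t$. If $\eta=\tau/(nL^2)$ and $T=\lceil2\eps L^2/\tau^2\rceil$, then $\frac1T\sum_{t<T}(g^t)^\top(w^t-\ws)\le\tau$.
\end{lemma}
\begin{proof}
Projection onto $\De$ does not increase the distance to $\ws$, so
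\[
2\eta\,(g^t)^\top(w^t-\ws)\le\ntwo{w^t-\ws}^2-\ntwo{w^{t+1}-\ws}^2+\eta^2nL^2 .
\]
Sum over $t$ and use~\eqref{eq:radius}. The average is at most $\frac{\eps}{n\eta T}+\frac{\eta nL^2}2\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By stability at the uniform weights, each coordinate has variance at most $1+\lambda$ over $G^\star$. So two samples of $G^\star$ differ by at most $R=\sqrt{2n(1+\lambda)}$ in each coordinate. A median $m_j$ of the $j$-th coordinates of $S$ lies between two unchanged values, because these form a strict majority. Clipping each coordinate $j$ to $[m_j-R,m_j+R]$ thus moves no unchanged sample.

Every $Y\in\YY$ has $\sum_{j,l}|Y_{jl}|\le k$. After clipping, the entries
\[
g_i=\sum_jw_j(X_i-X_j)^\top Y(X_i-X_j)
\]
of a gradient are therefore at most $L=4kR^2$ in magnitude. Apply Lemma~\ref{lem:ogd} with $\tau=\lambda$. Since $\lambda\ge\eps$, the number of steps is $T=O(k^2n^2/\eps)$. By convexity of the squared norm and Lemma~\ref{lem:key},
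\[
\ntk{\mu_{\overline w}-\mu}^2\le\frac1T\sum_{t<T}\ntk{\mu_{w^t}-\mu}^2\le22\delta^2+4\eps\lambda=26\delta^2 .
\]
Now~\eqref{eq:round} gives $\ntwo{\widehat\mu-\mu}\le\sqrt{208}\,\delta\le15\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
As in Section~\ref{sec:pca}, we may assume $\eps\le\delta\le\rho$ in the analysis. Each coordinate then has second moment at most $1+\rho+\delta\le3$ over $G^\star$, so we clip all coordinates to $[-\sqrt{3n},\sqrt{3n}]$. A gradient has entries $g_i=X_i^\top YX_i$, where $\nf{Y}=1$ and $Y$ has at most $2k^2$ nonzero entries. Hence $|g_i|\le L=3\sqrt2\,kn$.

Apply Lemma~\ref{lem:ogd} with $\tau=\eps$. This takes $T=O(k^2n^2/\eps)$ steps and requires knowing neither $\delta$ nor $\rho$. Averaging~\eqref{eq:convex} and using the convexity of $f$ gives $f(\overline w)\le\rho+\delta+\eps\le\rho+2\delta$, so Theorem~\ref{thm:pca-struc} applies.
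\end{proof}

\end{document}
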